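# Existence without Convexity Conditions for Self-Adjoint Parabolic Systems: The Threshold between Two and Three Inputs

Claude

*Autonomous unpublished manuscript*

This note determines when Neustadt's theorem holds for the system $\dot y=-Ay+Bu$, $u(t)\in U\subset\mathbb R^n$, in a separable Hilbert space, where $A$ is self-adjoint and bounded below. The attainable set is closed for all $B$ and all compact $U$ if and only if either the spectrum of $A$ is finite, or it satisfies the Müntz condition and $n\leqslant2$. Under a gap condition on the spectrum, met by the heat equation on an interval, closure and existence results of the type given by E. J. Balder (*J. Math. Anal. Appl.* **101** (1984), 527–539) for problems with singular components are proved for the entire terminal state. With the usual integrability hypotheses, they hold for time-independent data with two inputs, and for any number of inputs if the control set is countable and the dynamics are analytic in time. The tool is a Müntz-type inequality for exponential sums with analytic coefficients.

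## 1. Introduction

Let $\lambda_1<\lambda_2<\cdots$ be real numbers tending to $+\infty$. Consider the *Müntz condition* and the *gap condition*

$$\sum_j(1+|\lambda_j|)^{-1}<+\infty,\tag{1.1}$$

$$\int_1^\infty\frac{ds}{s\,g(s)}<+\infty,\qquad g(s)\equiv\inf\{\lambda_{j+1}-\lambda_j:\lambda_j\geqslant s\}.\tag{1.2}$$

The second implies the first, since $[2^k,2^{k+1})$ contains at most $1+2^k/g(2^k)$ of the $\lambda_j$. They are equivalent if the gaps are nondecreasing, for then $g\geqslant\lambda_j-\lambda_{j-1}$ on $(\lambda_{j-1},\lambda_j]$. Our existence results rest on the following inequality, which is proved in Section 2.

**MÜNTZ LEMMA.** *Suppose (1.2) holds. Let $V$ be a finite-dimensional space of real-analytic functions on an open interval $I\subset(0,1)$. Let $t_0\in I$, and let $E\subset I\cap(t_0,1)$ have positive measure. Then there exist a complex disc $D$ centered at $t_0$ and a constant $C$ such that every finite sum*

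$$f(t)=\sum_ja_j(t)e^{\lambda_jt},\qquad a_j\in V,\tag{1.3}$$

*extends holomorphically to $D$ and satisfies*

$$\sup_D|f|\leqslant C\int_E|f|\,dt.\tag{1.4}$$

For constant coefficients, an inequality of this type was proved under (1.1) by Borwein and Erdélyi [5]. The version with analytic coefficients appears to be new. It is false under (1.1) alone, and it is false for continuous coefficients (Remarks 2.9 and 2.10).

Neustadt [16] discovered that a finite-dimensional linear system with a compact control set has a compact attainable set, whether or not the control set is convex. Cesari [6] and Balder [2] included singular components, such as integral costs, for which only an inequality survives in the limit. These results depend on Lyapunov's convexity theorem, which fails in infinite dimensions. The general substitutes are either approximate (Balder [3]) or require a saturated measure space, which a time interval is not (Khan and Sagara [11]).

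For diffusion processes there are exact bang-bang results; see Kluvánek and Knowles [12], Mizel and Seidman [15], and Micu, Roventa and Tucsnak [14]. The underlying theory of observation from measurable sets has been carried much further by Apraiz et al. [1] and recently by Wang and Zhang [18]. It allows a control to be perturbed in a fixed direction, which is what one needs for an interval, a box or a ball. For a general nonconvex constraint or cost, however, the direction in which a relaxed control may be perturbed rotates with time.

We show that this rotation decides the existence question. With two inputs and time-independent data it can be made analytic, and under (1.2) the Müntz lemma then yields closure and existence results with singular components (Theorem 2.4, Corollary 2.5). With three inputs the attainable set need not be closed (Theorem 2.6). For compact control sets without singular components we obtain a complete classification of the semibounded self-adjoint operators, with no gap condition (Theorem 2.7).

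Throughout, $T\equiv[0,1]$ carries the Lebesgue σ-algebra $\mathscr T$, and $|E|$ is the measure of $E$. Inequalities between vectors, and the parts $x^+$ and $x^-$ of a vector, are taken componentwise. The convex hull is denoted by $\operatorname{co}$.

## 2. Main Results

Let $H$ be a separable real Hilbert space, $A$ a self-adjoint operator in $H$ which is bounded below, and $S(t)\equiv e^{-tA}$. We say that $A$ satisfies (1.1) or (1.2) if its spectrum, as a set, is such a sequence. Multiplicities are unrestricted. Let $B:\mathbb R^n\to H$ and $\bar A:H\to\mathbb R^{\bar n}$ be bounded linear maps. We call $n\geqslant1$ the number of inputs. Point and boundary controls are included by taking for $H$ a Sobolev space of negative order.

Let $U\subset\mathbb R^m$ be a Borel set, and let $c:T\times U\to\mathbb R^n$ and $\bar c:T\times U\to(-\infty,+\infty]^{\bar n}$ satisfy

$$c\text{ and }\bar c\text{ are }\mathscr T\times\mathscr B(U)\text{-measurable},\tag{2.1}$$

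$$Q(t)\equiv\{(\xi,\bar\xi)\in\mathbb R^{n+\bar n}:\xi=c(t,u),\ \bar\xi\geqslant\bar c(t,u),\ u\in U\}\text{ is closed a.e.},\tag{2.2}$$

$$|\bar c^-(t,u)|\leqslant\gamma(t)+\gamma_0|c(t,u)|,\tag{2.3}$$

with $\gamma$ integrable and $\gamma_0$ constant. Let $\Pi$ consist of all $\pi\equiv(\alpha,\beta,v,\bar v,u)$ with $0\leqslant\alpha\leqslant\beta\leqslant1$, $v\in H$, $\bar v\in\mathbb R^{\bar n}$ and $u:[\alpha,\beta]\to U$ measurable, such that $c(\cdot,u(\cdot))$ and $\bar c(\cdot,u(\cdot))$ are integrable. These two functions are extended to $T$ by zero. The state and the singular components are

$$y_\pi(t)\equiv S(t-\alpha)v+\int_\alpha^tS(t-\tau)Bc(\tau,u(\tau))\,d\tau,\tag{I$_1$}$$

$$\bar y_\pi(t)\equiv\bar v+\int_\alpha^t\big[\bar Ay_\pi(\tau)+\bar c(\tau,u(\tau))\big]\,d\tau.\tag{I$_2$}$$

We begin with the high-frequency part of the Müntz lemma. The proof uses the maximal term and Borel's growth argument, as in Wiman–Valiron theory (Hayman [8]), together with an estimate in the manner of Ingham [10] on short vertical segments.

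**LEMMA 2.1.** *Suppose (1.2) holds. Let $J\subset(0,1)$ be a compact interval and $\Omega\subset\mathbb C$ a convex open neighborhood of $J$. Let $V$ be a finite-dimensional space of bounded holomorphic functions on $\Omega$, with $\|a\|\equiv\sup_\Omega|a|$. Let $E\subset J$ be compact, $|E|>0$, and $0<t_1<\min E$. Then there is $\Lambda\geqslant1$ such that every sum (1.3) involving only exponents $\lambda_j\geqslant\Lambda$ satisfies*

$$\max_j\|a_j\|e^{\lambda_jt_1}\leqslant\int_E|f|\,dt.\tag{2.4}$$

*Proof.* Replace $g(s)$ by $\min(g(s),\sqrt s)$. This is still a nondecreasing lower bound for the gaps, it tends to infinity, and the integral in (1.2) remains finite. Constants $C$ below do not depend on $f$ or $\Lambda$.

*Step 1: two preliminary facts.* By compactness and the identity theorem, there is $d$ such that no nonzero $a\in V$ vanishes at a point of $J$ together with its first $d$ derivatives. Put $[a]_{t,r}\equiv\max_{0\leqslant l\leqslant d}r^l|a^{(l)}(t)|$. By compactness again,

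$$C^{-1}r^d\|a\|\leqslant[a]_{t,r}\leqslant C\|a\|,\qquad t\in J,\quad0<r\leqslant1.\tag{2.5}$$

For small $r$, the function $\tilde a(x)\equiv a(t+irx)$ differs from its Taylor polynomial of degree $d$ by at most $Cr^{d+1}\|a\|\leqslant Cr[a]_{t,r}$ in $C^2[-1,1]$. Fix a nonzero $\zeta\in C_c^\infty(-1,1)$ with $\zeta\geqslant0$. All norms on the polynomials of degree at most $d$ are equivalent, so there is $r_0\in(0,1]$ such that

$$\|\tilde a\|_{C^2}\leqslant C[a]_{t,r},\qquad\int\zeta|\tilde a|^2dx\geqslant C^{-1}[a]_{t,r}^2,\qquad t\in J,\quad r\leqslant r_0.\tag{2.6}$$

Decrease $r_0$ so that $\Omega$ contains the closed $2r_0$-neighborhood of $J$, and so that, by the density theorem,

$$E_0\equiv\{t\in E:|E\cap[t-r,t+r]|\geqslant r\text{ for all }r\leqslant r_0\}$$

has positive measure.

We also use the two-constants theorem in the following form. There is an absolute constant $\theta\in(0,1)$ such that, if $F$ is holomorphic and $|F|\leqslant K$ on $|z-t|\leqslant2r$, and $|F|\leqslant\varepsilon\leqslant K$ on a closed subset of $[t-r,t+r]$ of measure at least $r/2$, then

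$$|F(z)|\leqslant\varepsilon^\theta K^{1-\theta}\qquad\text{for }|z-t|\leqslant r.\tag{2.7}$$

(Scale to $r=1$ and compare $\log|F|$ with the Green potential of linear measure on that subset. This potential is bounded above on the large disc and below on the small disc by positive absolute constants.)

*Step 2: choice of a point.* Suppose (2.4) fails for $f$, and put

$$M(t)\equiv\log\max_j\|a_j\|e^{\lambda_jt},\qquad t\in\mathbb R.$$

After normalization, $M(t_1)=0$ and $\int_E|f|<1$. The function $M$ is continuous and strictly increasing, and $M(\min E)\geqslant\Lambda\delta$, where $\delta\equiv\min E-t_1$. Define

$$r(\mu)\equiv\kappa/g(\mu/4),$$

where $\kappa\geqslant1$ will be fixed in Step 3 in terms of $\zeta$ and the constant in (2.6) only. Note that $r(\mu)\geqslant\mu^{-1/2}$.

Call $t\geqslant\min E$ exceptional if $M(t+3r(M(t)))>(1+\theta)M(t)$. Define $s_l$, $l\geqslant0$, by $M(s_l)=(1+\theta)^lM(\min E)$. An exceptional $t\in[s_l,s_{l+1})$ satisfies $t+3r(M(s_l))>s_{l+1}$. Hence the exceptional points are covered by intervals of total length at most

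$$3\sum_{l\geqslant0}r\big((1+\theta)^l\Lambda\delta\big).$$

By (1.2) this tends to zero as $\Lambda\to\infty$. For large $\Lambda$ we can therefore fix $t\in E_0$ such that, with $\mu\equiv M(t)$ and $r\equiv r(\mu)$,

$$\mu\geqslant\Lambda\delta,\qquad r\leqslant r_0,\qquad M(t+3r)\leqslant(1+\theta)\mu.$$

We may also suppose $g(\Lambda)\geqslant1$, so that the exponents in $f$ are at least $1$ and at least $1$ apart. Then

$$|f(z)|\leqslant e^{M(t+3r)}\sum_{\lambda_j\geqslant\Lambda}e^{-\lambda_jr}\leqslant r^{-1}e^{(1+\theta)\mu}\qquad\text{for }|z-t|\leqslant2r.\tag{2.8}$$

*Step 3: a lower bound.* Let $k$ maximize $N_j\equiv[a_j]_{t,r}e^{\lambda_jt}$. By (2.5) and $M(t_1)=0$,

$$C^{-1}r^de^\mu\leqslant N_k\leqslant Ce^{\lambda_k(t-t_1)}\leqslant Ce^{\lambda_k}.$$

Since $r\geqslant\mu^{-1/2}$, it follows that $\lambda_k\geqslant\mu/2$ when $\Lambda$ is large. If $\lambda_j\geqslant\mu/4$, then $r|\lambda_j-\lambda_k|\geqslant\kappa|j-k|$. There are at most $\mu/4$ other exponents in $f$, and each has $r|\lambda_j-\lambda_k|\geqslant\kappa(\mu/4)^{1/2}$. Summing over the exponents in $f$, we get

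$$\sum_{j\ne k}(r|\lambda_j-\lambda_k|)^{-2}\leqslant5\kappa^{-2}.$$

Multiply $f(t+irx)$ by $\zeta(x)$ and by the complex conjugate of its $k$th term, and integrate in $x$. By (2.6) the $k$th term contributes at least $C^{-1}N_k^2$. After two integrations by parts, the $j$th term contributes at most $CN_k^2(r|\lambda_j-\lambda_k|)^{-2}$ in absolute value. Fix $\kappa$ so large that the sum of the latter bounds is at most half of the former. We obtain

$$\sup_{|x|\leqslant1}|f(t+irx)|\geqslant C^{-1}N_k\geqslant C^{-1}r^de^\mu.\tag{2.9}$$

Finally, since $t\in E_0$ and $\int_E|f|<1$, we have $|f|\leqslant2/r$ on a closed subset of $[t-r,t+r]$ of measure at least $r/2$. Now (2.7)–(2.9) give

$$e^{\theta^2\mu}\leqslant Cr^{-d-1}\leqslant C\mu^{(d+1)/2}.$$

As $\mu\geqslant\Lambda\delta$, this is impossible for large $\Lambda$. Q.E.D.

*Proof of the Müntz lemma.* Shrinking $E$, we may suppose that $E=E'\cup E''$, where $E'$ and $E''$ are compact sets of positive measure and $\max E'<t_2<t_1<\min E''$. Let $J\equiv[t_0,\max E'']$. Choose a convex neighborhood $\Omega$ of $J$ to which the functions in $V$ extend as bounded holomorphic functions, and put $\Omega'\equiv\Omega\cap\{\operatorname{Re}z<t_2\}$.

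Let $Y$ be the space of sums (1.3), normed by $\int_E|f|$. Let $Y_\Lambda$ be the subspace of sums with exponents at least $\Lambda$; it has finite codimension. Since $\sum_je^{-\lambda_j(t_1-t_2)}<\infty$, Lemma 2.1 for $E''$ gives $\Lambda$ and $C$ such that

$$\sup_{\Omega'}|f|\leqslant C\int_E|f|\,dt\tag{2.10}$$

on $Y_\Lambda$. If $f_k\in Y_\Lambda$ and $f_k\to f$ in $Y$, then $f_k$ converges uniformly on $\Omega'$. The limit equals $f$ a.e. on $E'$, hence everywhere on $\Omega'$. Thus (2.10) holds on the closure of $Y_\Lambda$ in $Y$. This closure has a finite-dimensional topological complement, so (2.10) holds on $Y$ with a larger constant. Q.E.D.

We turn to the replacement of relaxed controls by ordinary ones. Let

$$X\equiv\operatorname{span}\{1,\ t,\ e^{\lambda_1t},\ e^{\lambda_2t},\dots\},$$

and let $P:\mathbb R^{n+r}\to\mathbb R^n$, $r\geqslant0$, be the projection onto the first $n$ coordinates. For integrable $w,w':E\to\mathbb R^{n+r}$, write $w'\sim w$ on $E$ if

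$$\int_E(w'-w)\,dt=0\quad\text{and}\quad\int_Ef\,P(w'-w)\,dt=0\ \text{ for all }f\in X.$$

This relation is preserved under countable disjoint unions of sets $E$, as long as both functions are integrable on the union. The next proof is the extreme point argument of Lindenstrauss [13]; cf. [12].

**LEMMA 2.2.** *Let $E$ be a measurable subset of an open interval $I\subset(0,1)$. Let $w=\sum_{i=0}^N\theta_iq_i$ be a convex combination, with measurable weights, of bounded measurable functions $q_i:E\to\mathbb R^{n+r}$. Suppose that for all $i,l$*

$$P(q_i-q_l)=\rho_{il}\,b_{il}\qquad\text{a.e. in }E,\tag{2.11}$$

*where $\rho_{il}$ is a measurable scalar function and $b_{il}:I\to\mathbb R^n$ is analytic. Suppose either that (1.2) holds, or that (1.1) holds and the $b_{il}$ are constant. Then there is a measurable $w_*\sim w$ on $E$ with $w_*(t)\in\{q_0(t),\dots,q_N(t)\}$.*

*Proof.* We first show that, for compact $F\subset I$ with $|F|>0$, the products of the components of $b_{il}$ with elements of $X$ span a space whose closure has infinite codimension in $L_1(F)$. Adding finitely many functions does not affect this property, so we need only consider the elements $e^{\lambda_jt}$ with $\lambda_j>0$. Split $F$ into a left and a right part, both of positive measure. It suffices to show that a function in the closure which vanishes on the right part also vanishes on the left part.

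Under (1.2) this follows from the Müntz lemma. Under (1.1) it follows, by Chebyshev's inequality, from the theorem of Borwein and Erdélyi [5]. After the substitution $x=e^{t-1}$, that theorem gives for every $s>0$ a constant $C$ such that

$$\sup_{[0,\tau]}|f|\leqslant C\sup_G|f|$$

whenever $f\in\operatorname{span}\{e^{\lambda_jt}:\lambda_j>0\}$, $G\subset[\tau,1]$ and $|G|\geqslant s$.

The weights $\theta'$ with $\sum\theta_i'q_i\sim w$ form a nonempty convex weak* compact subset of $L_\infty$. Let $\theta'$ be an extreme point. If it is not a.e. a vertex of the simplex, there are $i\ne l$, $\varepsilon>0$ and a compact $F\subset E$ of positive measure on which $\theta_i',\theta_l'\geqslant\varepsilon$. We may also suppose that either $\rho_{il}=0$ on $F$, or $\varepsilon\leqslant|\rho_{il}|\leqslant1/\varepsilon$ on $F$.

By the above, the components of $q_i-q_l$ and of all $fP(q_i-q_l)$, $f\in X$, do not span a dense subspace of $L_1(F)$. They are therefore annihilated by a nonzero $\varphi\in L_\infty(F)$ with $|\varphi|\leqslant\varepsilon$. Replacing $(\theta_i',\theta_l')$ by $(\theta_i'\pm\varphi,\theta_l'\mp\varphi)$ contradicts extremality. Q.E.D.

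In the following lemma nothing is assumed to be analytic. The analytic directions are produced by an auxiliary optimization problem.

**LEMMA 2.3.** *Suppose $n=2$ and (1.2) holds. Let $Q\subset\mathbb R^{2+r}$ be compact, and let $E\subset T$ and $w:E\to\operatorname{co}Q$ be measurable. Then there is a measurable $w_*:E\to Q$ with $w_*\sim w$ on $E$. If $r=0$, condition (1.1) suffices.*

*Proof.* We may suppose $E\subset(0,1)$. By Carathéodory's theorem and Aumann's selection theorem (Himmelberg [9, Theorem 5.2]), any measurable function into $\operatorname{co}Q$ is a convex combination $\sum\theta_iq_i$ of finitely many measurable $q_i:E\to Q$. Where $\theta_i(t)=0$, we replace $q_i(t)$ by the first $q_l(t)$ of positive weight. Then any face of $\operatorname{co}Q$ which contains the combination contains all the $q_i(t)$.

*Step 1: boundary values.* Put $K\equiv P(\operatorname{co}Q)\subset\mathbb R^2$. A boundary point of $K$ is either an extreme point or lies inside one of the at most countably many edges of $K$. Where $Pw(t)$ is extreme, all $Pq_i(t)$ coincide. Where it lies in a given edge, (2.11) holds with a constant direction. So Lemma 2.2 disposes of the set where $Pw(t)\in\partial K$, and only (1.1) is needed for this.

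If $r=0$, write $w(t)$ as a convex combination of the endpoints of the horizontal chord of $K$ through $w(t)$. Lemma 2.2 replaces $w$ by an equivalent function with values in $\partial K$. This proves the last assertion.

*Step 2: an analytic multiplier.* For general $r$ we use induction on the affine dimension of $Q$. Step 1 settles the case where $K$ has empty interior, and in particular starts the induction. Partitioning $E$, we may suppose that $|E|>0$ and that, for some $\varepsilon>0$,

$$\operatorname{dist}(Pw(t),\mathbb R^2\setminus K)\geqslant\varepsilon\qquad\text{on }E.\tag{2.12}$$

If one of the last $r$ coordinates is an affine function of the other coordinates on $Q$, it can be deleted, since its integral is preserved automatically. Thus we may suppose that $Q$ has affine dimension $2+r$. Write $\bar w$ for the last $r$ coordinates of $w$.

Let $I\equiv(0,\operatorname{ess\,sup}E)$, and fix a compact $F\subset E\cap I$ with $|F|>0$. As shown in the preceding proof, $X$ is not dense in $L_1(F)$. Hence there is a polynomial $\phi:\mathbb R\to\mathbb R^2$ outside the closure of $X^2\equiv X\times X$ in $L_1(F;\mathbb R^2)$.

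Let $W$ be the convex weak* compact set of all measurable $w':E\to\operatorname{co}Q$. Let $W_0$ be its subset defined by $\int_EfP(w'-w)\,dt=0$ for all $f\in X$. Choose $w_0\in W$ to maximize $\int_E\phi\cdot Pw'\,dt$ subject to $w'\sim w$. Then the map

$$w'\mapsto\Big(\int_E\phi\cdot Pw'\,dt,\ \int_E\bar w'\,dt\Big)\in\mathbb R^{1+r}$$

sends $w_0$ to a boundary point of the convex image of $W_0$. Hence there is $(p_0,p)\ne0$ such that $w_0$ maximizes $\int_E(p_0\phi,p)\cdot w'\,dt$ over $W_0$.

Let $h$ be the support function of $Q$. The minimax theorem (Fan [7]) on $W\times X^2$ gives

$$\int_E(p_0\phi,p)\cdot w_0\,dt=\inf_{\psi\in X^2}\int_E\big[h(p_0\phi+\psi,p)-\psi\cdot Pw\big]\,dt.\tag{2.13}$$

By (2.12) the last integrand is at least $\varepsilon|\psi|-C$. So a minimizing sequence $\{\psi_k\}$ is bounded in $L_1(E;\mathbb R^2)$. Apply the Müntz lemma with $V\equiv\operatorname{span}\{1,e^{-\lambda_1t},te^{-\lambda_1t}\}$, and then Montel's theorem. Along a subsequence, $\psi_k$ converges locally uniformly on $I$ to an analytic function $\psi$.

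Since $\int_E\psi_k\cdot Pw=\int_E\psi_k\cdot Pw_0$, (2.13) says that

$$\int_E\big[h(p_0\phi+\psi_k,p)-(p_0\phi+\psi_k,p)\cdot w_0\big]\,dt\to0.$$

These integrands are nonnegative. With $\chi\equiv p_0\phi+\psi$, Fatou's lemma yields

$$(\chi(t),p)\cdot w_0(t)=h(\chi(t),p)\qquad\text{a.e. in }E.\tag{2.14}$$

*Step 3: conclusion.* Suppose first that $\chi$ is constant. Then $p_0=0$ by the choice of $\phi$, and so $p\ne0$. By (2.14), $w_0$ takes its values in the convex hull of the intersection of $Q$ with a fixed supporting hyperplane. The induction hypothesis applies.

Suppose next that $\chi$ is not constant. At almost every $t\in I$ we have $\dot\chi(t)\ne0$, and the locally Lipschitz function $\eta(s)\equiv h(\chi(s),p)$ is differentiable. Decompose $w_0=\sum\theta_iq_i$ as at the beginning of the proof. By (2.14), for a.e. $t\in E$ the nonnegative function $s\mapsto\eta(s)-(\chi(s),p)\cdot q_i(t)$ vanishes at $s=t$. Therefore

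$$\dot\chi(t)\cdot Pq_i(t)=\dot\eta(t)\qquad\text{for every }i.$$

Thus (2.11) holds with the analytic direction $b_{il}\equiv(-\dot\chi_2,\dot\chi_1)$, and Lemma 2.2 gives $w_*\sim w_0\sim w$. Q.E.D.

We can now prove the closure theorem. It holds under each of the following conditions.

(C₁) $n=1$, and $A$ satisfies (1.1).

(C₂) $n=2$, the functions $c$ and $\bar c$ do not depend on $t$, and $A$ satisfies (1.2).

(C₃) $U$ is at most countable, every $c(\cdot,u)$ is analytic on $(0,1)$, and $A$ satisfies (1.2).

**THEOREM 2.4.** *Assume (2.1)–(2.3) and one of* (C₁)–(C₃). *Let $\pi_k\equiv(\alpha_k,\beta_k,v_k,\bar v_k,u_k)\in\Pi$ be such that*

$$(\alpha_k,\beta_k,v_k,\bar v_k)\to(\alpha_0,\beta_0,v_0,\bar v_0)\quad\text{in }T^2\times H\times\mathbb R^{\bar n},\tag{2.15}$$

$$\{c(\cdot,u_k(\cdot))\}\text{ is uniformly integrable},\tag{2.16}$$

$$\sup_k\int_T|\bar c^+(t,u_k(t))|\,dt<+\infty.\tag{2.17}$$

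*Then there is $\pi_*\equiv(\alpha_0,\beta_0,v_0,\bar v_0,u_*)\in\Pi$ such that, along a subsequence,*

$$\lim y_{\pi_k}(\beta_k)=y_{\pi_*}(\beta_0)\ \text{ in the norm of }H,\qquad\lim\bar y_{\pi_k}(\beta_k)\geqslant\bar y_{\pi_*}(\beta_0).\tag{2.18}$$

*Proof.* Write $f_k\equiv(c_k,\bar c_k)\equiv(c,\bar c)(\cdot,u_k(\cdot))$. This sequence is bounded in $L_1$, and $\{\bar c_k^-\}$ is uniformly integrable by (2.3). We may suppose that $\int_T\bar c_k\,dt$ converges.

By the fundamental theorem on Young measures (see Balder [4]), there are a subsequence and a measurable family of probability measures $\delta_t$, carried a.e. by the limit points of $\{f_k(t)\}$, such that

$$\liminf\int_T\ell(t,f_k(t))\,dt\geqslant\int_T\!\int\ell(t,q)\,\delta_t(dq)\,dt$$

for every Carathéodory function $\ell$ with $\{\ell^-(\cdot,f_k(\cdot))\}$ uniformly integrable. By (2.2), $\delta_t$ is carried by $Q(t)$ a.e. in $(\alpha_0,\beta_0)$. It is carried by $\{0\}$ a.e. elsewhere. Define

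$$w(t)\equiv(\xi(t),\bar\xi(t),\xi_0(t))\equiv\int(q,|q|)\,\delta_t(dq).$$

Taking for $\ell$ the norm, the linear functions of the first $n$ coordinates with bounded measurable coefficients, and the last $\bar n$ coordinates, we find that $w$ is integrable and that

$$c_k\to\xi\text{ weakly in }L_1,\qquad\int_T\bar\xi\,dt\leqslant\lim\int_T\bar c_k\,dt.\tag{2.19}$$

In finite dimensions a barycenter lies in the convex hull of any set carrying the measure. So a.e. in $(\alpha_0,\beta_0)$ we have $w(t)\in\operatorname{co}\tilde Q(t)$, where $\tilde Q(t)\equiv\{(q,|q|):q\in Q(t)\}$. By the theorems of Carathéodory and Aumann, $w=\sum\theta_iq_i$ with finitely many measurable $q_i(t)\in\tilde Q(t)$, and $Pq_i(t)=c(t,u^i(t))$ for certain measurable controls $u^i$.

Partition $(\alpha_0,\beta_0)$ into countably many sets on which the $q_i$ are bounded and, in case (C₃), the $u^i$ are constant. On each of these sets apply Lemma 2.2 in cases (C₁) and (C₃). In case (C₂) apply Lemma 2.3 to the intersection of $\tilde Q$ with a large closed ball. We obtain a measurable selection $w_*$ of $\tilde Q$ which is equivalent to $w$ on each set. The last coordinate shows that $w_*$ is integrable. Hence $w_*\sim w$ on $(\alpha_0,\beta_0)$.

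Let $(\xi_*,\bar\xi_*)$ be the first $n+\bar n$ coordinates of $w_*$. Aumann's theorem provides $u_*$ with

$$c(t,u_*(t))=\xi_*(t),\qquad\bar c(t,u_*(t))\leqslant\bar\xi_*(t)\qquad\text{a.e.},\tag{2.20}$$

and $\pi_*\in\Pi$ by (2.3).

In $y_{\pi_k}(\beta_k)$ and $\int_{\alpha_k}^{\beta_k}y_{\pi_k}\,dt$, the terms containing $v_k$ converge by (2.15). The remaining terms are $\int_TY_kc_k\,dt$ and $\int_TZ_kc_k\,dt$, where

$$Y_k(t)\equiv S(\beta_k-t)B,\qquad Z_k(t)\equiv\int_0^{\beta_k-t}S(s)B\,ds$$

on $[\alpha_k,\beta_k]$, and both kernels vanish elsewhere. The $Y_k$ are uniformly bounded and converge a.e. in norm to $Y_0$, which is a uniform limit of step functions. So (2.16), Egorov's theorem and (2.19) give $\int Y_kc_k\to\int Y_0\xi$ in norm. Likewise $\int Z_kc_k\to\int Z_0\xi$.

On $[\alpha_0,\beta_0]$, the projection of $Y_0$ or $Z_0$ onto an eigenspace of $A$ is a fixed operator multiplied by an element of $X$. Therefore $\int Y_0\xi=\int Y_0\xi_*$ and $\int Z_0\xi=\int Z_0\xi_*$. Together with $\int\bar\xi_*=\int\bar\xi$, (2.19) and (2.20), this proves (2.18). Q.E.D.

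Let $\Gamma$ be a compact set of data $(\alpha,\beta,v,\bar v)$, and let $\Pi_0$ be the set of $\pi\in\Pi$ with data in $\Gamma$. Let $e:\Gamma\times H\times\mathbb R^{\bar n}\to(-\infty,+\infty]$ be lower semicontinuous, and nondecreasing in the last variable. Put

$$J(\pi)\equiv e(\alpha,\beta,v,\bar v,y_\pi(\beta),\bar y_\pi(\beta)).$$

Since $e$ may be infinite, the terminal state can be confined to any closed subset of $H$, including a single point.

**COROLLARY 2.5.** *Assume (2.1)–(2.3) and one of* (C₁)–(C₃). *If $J$ has a minimizing sequence in $\Pi_0$ satisfying (2.16)–(2.17), then $J$ attains its infimum over $\Pi_0$.*

*Proof.* A subsequence satisfies (2.15). By (2.18) and the two properties of $e$, the parameter $\pi_*$ of Theorem 2.4 has $J(\pi_*)\leqslant\inf_{\Pi_0}J$. Q.E.D.

Next we show that (C₂) cannot be extended to three inputs. For compact $U\subset\mathbb R^n$ define

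$$R(U)\equiv\Big\{\int_TS(1-t)Bu(t)\,dt:\ u:T\to U\text{ measurable}\Big\}.$$

As in the proof of Theorem 2.4, bounded weak* convergent sequences of inputs give norm convergent terminal states. Hence $R(\operatorname{co}U)$ is compact and convex. Also, by rapid switching, the midpoint of two points of $R(U)$ lies in the closure of $R(U)$.

**THEOREM 2.6.** *Let $n=3$. Suppose $A$ has eigenvectors $e_j$, with eigenvalues $\lambda_j\to+\infty$, such that the lines spanned by the vectors $p_j\equiv B^*e_j\neq0$ are dense in the projective plane. Then there is a continuous curve $b:T\to\{1\}\times\mathbb R^2$ such that, for $U\equiv\{0\}\cup b(T)$,*

$$z\equiv\frac12\int_TS(1-t)Bb(t)\,dt\notin R(U).$$

*Consequently $R(U)$ is neither closed nor convex.*

*Proof.* Let $\Psi$ be the span of the functions $e^{\lambda_jt}p_j$. Two inputs with the same terminal state have the same integral against every $\psi\in\Psi$.

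Let $\mathscr K_0$ be the set of $C^\infty$ curves $b=(1,\xi,\eta)$ on $T$ with $\dot\xi>0$ and $\dot\sigma>0$, where $\sigma\equiv\dot\eta/\dot\xi$. For such a curve put $\tau\equiv\sigma\xi-\eta$ and $\nu_b\equiv(\tau,-\sigma,1)$. Then $\dot\tau=\xi\dot\sigma$, and strict convexity gives

$$\nu_b(t)\cdot b(t)=0,\qquad\nu_b(t)\cdot b(s)>0\quad\text{for }s\ne t.\tag{2.21}$$

Call $b$ *exposed* if $\omega\nu_b\in\Psi$ for some positive smooth function $\omega$.

*Step 1: exposed curves are uniformly dense in $\mathscr K_0$.* We adapt the construction by which Somorjai [17] proved the density of quotients of Müntz polynomials.

Let $b\in\mathscr K_0$, $N\geqslant2$ and $t_i\equiv i/N$, $0\leqslant i\leqslant N$. The points $(\sigma(t_i),\tau(t_i))$ have strictly increasing abscissas, and the chord from the $i$th point to the next has slope in $(\xi(t_i),\xi(t_{i+1}))$. These are open conditions. We can therefore choose points $(\sigma_i,\tau_i)$ within $1/N$ of them, with the same properties, such that $(\tau_i,-\sigma_i,1)$ is a multiple of some $p_{j_i}$. We can also arrange that $\mu_i\equiv\lambda_{j_i}$ satisfies $\mu_i-\mu_{i-1}\geqslant N^2$.

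Let $\omega_i$ be positive multiples of $e^{\mu_it}$ with $\omega_i(t_i)=\omega_{i-1}(t_i)$, and set

$$\omega\equiv\sum_i\omega_i,\qquad\tilde\sigma\equiv\omega^{-1}\sum_i\omega_i\sigma_i,\qquad\tilde\tau\equiv\omega^{-1}\sum_i\omega_i\tau_i.$$

If $t\in[t_i,t_{i+1}]$ and $|l-i|\geqslant2$, comparison with the neighboring weight gives $\omega_l(t)\leqslant e^{-N}\omega(t)$. Hence $(\tilde\sigma,\tilde\tau)\to(\sigma,\tau)$ uniformly as $N\to\infty$. Further,

$$\omega^2\tilde\sigma'=\sum_{i<l}\omega_i\omega_l(\mu_l-\mu_i)(\sigma_l-\sigma_i)>0,$$

and the same identity holds with $\tau$ in place of $\sigma$. So $\tilde\xi\equiv\tilde\tau'/\tilde\sigma'$ is an average of chord slopes, and $\xi(0)<\tilde\xi<\xi(1)$.

The Cauchy–Binet formula, applied to the Wronskian of $\omega,\omega\tilde\sigma,\omega\tilde\tau$, gives

$$\omega^3(\tilde\sigma')^2\tilde\xi'=\sum_{i<k<l}\omega_i\omega_k\omega_l\begin{vmatrix}1&1&1\\\mu_i&\mu_k&\mu_l\\\mu_i^2&\mu_k^2&\mu_l^2\end{vmatrix}\begin{vmatrix}1&1&1\\\sigma_i&\sigma_k&\sigma_l\\\tau_i&\tau_k&\tau_l\end{vmatrix}>0.$$

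Put $\tilde\eta\equiv\tilde\sigma\tilde\xi-\tilde\tau$, so that $\tilde\eta'=\tilde\sigma\tilde\xi'$. Then $\tilde b\equiv(1,\tilde\xi,\tilde\eta)$ belongs to $\mathscr K_0$. It is exposed, because $\omega\nu_{\tilde b}=\sum_i\omega_i(\tau_i,-\sigma_i,1)$.

For $t<s$, as $N\to\infty$,

$$\tilde\xi(t)\leqslant\frac{\tilde\tau(s)-\tilde\tau(t)}{\tilde\sigma(s)-\tilde\sigma(t)}\longrightarrow\frac{\tau(s)-\tau(t)}{\sigma(s)-\sigma(t)}\leqslant\xi(s).$$

Together with $\tilde\xi<\xi(1)$, this gives $\limsup\tilde\xi(t)\leqslant\xi(t)$ for all $t\in T$. The opposite bound follows in the same way. Monotone functions converging pointwise on $T$ to a continuous function converge uniformly. Thus $\tilde b\to b$ uniformly.

*Step 2: a category argument.* Let $\mathscr K$ be the closure of $\mathscr K_0$ in $C(T;\mathbb R^3)$. Say that a nonnegative measure $\varrho$ on $T^2$, of mass at most $1$, *matches* $b\in\mathscr K$ if

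$$\int\psi(t)\cdot b(s)\,d\varrho(t,s)=\frac12\int_T\psi\cdot b\,dt\qquad\text{for all }\psi\in\Psi.$$

Let $G_k$ be the set of $b\in\mathscr K$ for which every matching measure has $\int|t-s|\,d\varrho<1/k$. Its complement is closed, by weak* compactness of the measures. By (2.21), a measure matching an exposed curve is carried by the diagonal. So $G_k$ is open and dense.

Let $G_{k,l}$ be the set of $b\in\mathscr K$ such that $\sup_T|\psi(t)\cdot b(t)-t^l|<1/k$ for some $\psi\in\Psi$. This set is open. If $b$ is exposed, then

$$b^\varepsilon\equiv b+(0,0,\varepsilon t^l/\omega)$$

belongs to $\mathscr K_0$ for small $\varepsilon>0$, and $\varepsilon^{-1}\omega\nu_b\cdot b^\varepsilon=t^l$. So $G_{k,l}$ is dense as well. By Baire's theorem, some $b$ belongs to all $G_k$ and $G_{k,l}$, $k\geqslant1$, $l\geqslant0$.

Suppose $u:T\to U$ attains $z$. On $F\equiv\{u\ne0\}$ define the measurable function $s(t)\equiv\min\{s:b(s)=u(t)\}$. The image of Lebesgue measure on $F$ under $t\mapsto(t,s(t))$ matches $b$. Hence $s(t)=t$ a.e. in $F$, that is, $u=1_Fb$. But then $1_F-\frac12$ is orthogonal to every $\psi\cdot b$, $\psi\in\Psi$, and therefore to every polynomial. This is absurd. Q.E.D.

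The range of validity of Neustadt's theorem can now be stated exactly.

**THEOREM 2.7.** *Let $A$ be self-adjoint and bounded below in $H$, with spectrum $\Sigma$, and let $n\geqslant1$. Then $R(U)$ is closed for every linear $B:\mathbb R^n\to H$ and every compact $U\subset\mathbb R^n$ if and only if*

$$\Sigma\text{ is finite,}\qquad\text{or}\qquad n\leqslant2\ \text{ and }\ \sum_{\lambda\in\Sigma}(1+|\lambda|)^{-1}<+\infty.$$

*In these cases $R(U)=R(\operatorname{co}U)$, and this set is compact and convex.*

*Proof.* If $\Sigma$ is finite, the states stay in a finite-dimensional subspace, and the assertion is the classical one [16]. If $\Sigma$ is infinite, the sum is finite and $n\leqslant2$, then $R(U)=R(\operatorname{co}U)$ by Lemma 2.2 for $n=1$ and by the last assertion of Lemma 2.3 for $n=2$.

Suppose the sum is infinite. Choose $x\in H$ whose spectral measure has support $\Sigma$. Put $Bu\equiv u_1x$ and $U\equiv\{\pm(1,0,\dots,0)\}$. Then $0$ lies in the closure of $R(U)$. If $u$ attained $0$, the entire function $\lambda\mapsto\int_Te^{-(1-t)\lambda}u_1(t)\,dt$ would vanish on $\Sigma$. This function is bounded in every right half-plane, so the Blaschke condition would force it to vanish identically. Then $u_1=0$, which is impossible.

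Finally, suppose that $\Sigma$ is infinite, the sum is finite and $n\geqslant3$. Take a unit eigenvector $e_j$ for each eigenvalue and a dense sequence $\{p_j\}$ in the unit sphere of $\mathbb R^3$. Theorem 2.6 applies to $Bu\equiv\sum_j2^{-j}\big(p_j\cdot(u_1,u_2,u_3)\big)e_j$. Q.E.D.

The threshold already appears for a rod heated at $n$ points $x_i\in(0,1)$:

$$y_t=y_{xx}+\sum_{i=1}^nu_i(t)\delta_{x_i},\qquad y(t,0)=y(t,1)=0.$$

Here $H=H^{-1}(0,1)$ and $\lambda_j=\pi^2j^2$, so (1.2) holds. Given $v,z\in H$, let (P) be the problem of minimizing $\int_TL(u(t))\,dt$ over the integrable inputs with $y(0)=v$ and $y(1)=z$. Call $L$ superlinear if $L(u)/|u|\to+\infty$ as $|u|\to\infty$.

**COROLLARY 2.8.** (a) *Let $n\leqslant2$, and let $L:\mathbb R^n\to[0,+\infty]$ be lower semicontinuous and superlinear. Then* (P) *has a solution whenever it has an admissible input of finite cost.*

(b) *Let $n=3$, and let $1,x_1,x_2,x_3$ be rationally independent. Then there exist a superlinear $C^\infty$ function $L\geqslant0$ and a target $z$ such that, for $v=0$, the infimum in* (P) *is $0$ and is not attained.*

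*Proof.* (a) Apply Corollary 2.5 with $c(u)\equiv u$, $\bar c\equiv L$ and $\bar A\equiv0$. Condition (2.16) follows from the criterion of de la Vallée Poussin.

(b) The vector $B^*e_j$ is proportional to $(\sin j\pi x_i)_{i\leqslant3}$. By Kronecker's theorem, Theorem 2.6 applies. Take $U$ and $z$ from that theorem, and let $L\geqslant0$ be smooth and superlinear with zero set $U$. No admissible input has cost $0$.

Let $U_\varepsilon$ be the sum of a finite $\varepsilon$-net of $U$ and $\{-\varepsilon,\varepsilon\}^3$. Then $U\subset\operatorname{co}U_\varepsilon$, so $z\in R(\operatorname{co}U_\varepsilon)$. By Lemma 2.2 this set equals $R(U_\varepsilon)$. Since $\max_{U_\varepsilon}L\to0$ as $\varepsilon\to0$, the infimum is $0$. Q.E.D.

Part (a) holds, with the same proof and with $H$ the dual of $H^2\cap H_0^1$, when the two inputs are the temperatures at the ends of the rod.

*Remark 2.9.* Continuous time dependence cannot be allowed in (C₂) or (C₃). Consider $n$ identical rods, each controlled at one end, so that the terminal state determines all the moments $\int_Te^{\lambda_jt}u\,dt\in\mathbb R^n$. Let $X_0$ be the span of the $e^{\lambda_jt}$.

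The weights in the proof of Theorem 2.6 show that the quotients $f_2/f_1$, with $f_1,f_2\in X_0$ and $f_1>0$, are dense in $C(T)$. Perturb them to $(f_2+\varepsilon t^l)/f_1$, as in Step 2 of that proof. It follows that $X_0+\sigma X_0$ is dense in $C(T)$ for a residual set of $\sigma\in C(T)$. For such $\sigma$, take $c(t,u)\equiv u\,(1,\sigma(t))$ and $U\equiv\{0,1\}$. The state produced by $u\equiv\frac12$ is then a limit of attainable states, but is not attainable.

With four rods, closure fails even for the semialgebraic switching constraint

$$U\equiv\{(z_1,z_2)\in\mathbb R^2\times\mathbb R^2:|z_1|\leqslant1,\ |z_2|\leqslant1,\ |z_1||z_2|=0\}.$$

To see this, put $z_\sigma\equiv(1,\sigma)/(1+\sigma^2)^{1/2}$. Consider those $\sigma$ for which every function $z$ with $|z|\leqslant1$ and the same moments as $z_\sigma$ has $\int_Tz\cdot z_\sigma\,dt>1-1/k$. They form an open set, by weak* compactness. This set contains every quotient $f_2/f_1$, as one sees by integrating against $(f_1,f_2)$. So we may choose $\sigma$ as above with the further property that $z_\sigma$ is the only such function $z$.

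If a $U$-valued $(z_1,z_2)$ had the moments of $\frac12(z_\sigma,z_\sigma)$, then $z_1+z_2=z_\sigma$, and so $z_1=1_Fz_\sigma$ for some $F$. This contradicts the density of $X_0+\sigma X_0$.

*Remark 2.10.* In the Müntz lemma and in (C₃), condition (1.2) cannot be replaced by (1.1). Let $\{f_k\}$ be dense in $C(T)$, and start with $b_1\equiv0$ and $\mu_0\equiv0$. Given a polynomial $b_k$ of degree less than $d_k\geqslant1$, choose $\mu_k\geqslant\max(2^kd_k,\mu_{k-1}+2)$ and a polynomial $P_k$ with $|e^{\mu_kt}P_k-f_k|\leqslant2^{-k}$ on $T$. Put $b_{k+1}\equiv b_k+\varepsilon_kP_k$. If the $\varepsilon_k>0$ are successively chosen small enough, then $b\equiv\lim b_k$ is entire and

$$\varepsilon_k^{-1}e^{\mu_kt}(b-b_k)-f_k\to0\qquad\text{uniformly on }T.$$

For each $k$ take $d_k$ exponents in $[\mu_k,\mu_k+1]$, including $\mu_k$. Choose them so close together that $e^{\mu_kt}b_k$ lies within $2^{-k}\varepsilon_k$ of the span of the corresponding exponentials. These exponents satisfy (1.1), yet $X_0+bX_0$ is dense in $C(T)$. For a system whose terminal state determines all the moments, $c(t,u)\equiv u\,(1,b(t))$ is then a counterexample as in Remark 2.9.

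Theorem 2.4 and Corollary 2.5 are the counterparts of Balder [2, Theorem 2.2 and Corollary 2.9] for a terminal state with infinitely many coordinates. In finite dimensions those results allow any number of inputs and measurable time dependence. Theorem 2.6 and Remark 2.9 show that neither freedom survives here in general.

Case (C₁), and the sufficiency part of Theorem 2.7, combine the inequality of [5] with the classical method of [12, 13]. The necessity of the Müntz condition is also a classical argument. The principal contributions of this note are the Müntz lemma with analytic coefficients, cases (C₂) and (C₃), and the failure with three inputs, which completes the classification.

## 3. Epilogue

In finite dimensions, existence without convexity rests on a dimension count: finitely many conditions cannot fix a control on a set of positive measure. A Müntz spectrum imposes infinitely many conditions, but too few to fix a control along a constant direction or, under (1.2), along an analytic one. They do suffice along a generic continuous direction. With time-independent data and two inputs, a multiplier makes the direction analytic. With three inputs, the control set itself can impose a generic direction.

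Two questions are not settled here: whether (1.1) can replace (1.2) in (C₂), and whether closure can fail for the rod with three inputs and a semialgebraic control set.
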